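\documentclass[fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}

\title{Maximal selectivity gain of a model projection neuron with random impulse lifetimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A neuron with Poisson input is considered, which keeps equal impulses for
independent random lifetimes, and fires and resets when $n$ of them are stored.
For exponential lifetimes, its selectivity gain is known to approach $n$ as the
output rate tends to zero. Here the gain is maximized over all lifetime
distributions, given that at most $M$ input impulses are spent per output spike
on average. The supremum equals an explicit quantity $\gamma(n,M)$ with an error
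of at most $65n/\gamma$, and a fixed lifetime is optimal up to an error of this
order. With $r=M/n$, the supremum is $\sqrt{n(2\log r+\log\log r+O(1))}$ for
$3\le r\le\exp(n^{1/3})$. For fixed $r>1$ it is of order $\sqrt n$, while the gain
with exponential lifetimes stays bounded. As $n\to\infty$ with $r$ bounded away
from 1, exponential lifetimes deliver the fraction $(1-\frac{\log n}{2r})_++o(1)$
of the best gain.
\\
{\small\bf Keywords: }{\small projection neuron; selectivity; binding neuron;
Poisson process; first passage time}
\end{abstract}

\section{Introduction}

An olfactory projection neuron (PN) collects spikes from many receptor neurons.
Vidybida \cite{V} showed that a single PN can be more selective than its
receptors without any inhibition. In his model, taken from \cite{K}, each input
impulse survives for an exponentially distributed time, and the PN fires when it
holds $n$ impulses. The selectivity gain $g$ is the relative change of the output
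rate divided by the relative change of the input rate. He found an exact
expression for $g$, with $1<g<n$ and $g\to n$ for weak input.

As \cite{V} cautions, the value $n$ is approached only when the neuron falls
silent. The gains reported at usable rates are much smaller: 1.78 for $n=300$ and
30.3 for $n=500$. This leads to the following question. At a given threshold and
given input and output rates, how large can the gain be if the time course of
leakage, that is, the lifetime distribution, is arbitrary?

Subsequent papers on selectivity gain \cite{V22,V25} deal with receptor neurons.
The closest general bounds are of three kinds. First, the sensitivity of a finite
Markov scheme is limited by its number of states, both in the steady state
\cite{OH} and for mean first passage times \cite{LB}. This gives $g\le n$ for
exponential lifetimes, but for general lifetimes the state must include the ages
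of the impulses. Second, inequalities of Cram\'er--Rao type \cite{DS,ZL} bound
response by the number of events. Here they give $g\le\sqrt M$, where $M$ is the
number of inputs per output spike. Third, the bounds of Nazarov (see \cite{KOS})
and Kane \cite{Kane} for intersections of half-spaces suggest growth like the
square root of a logarithm. They concern Gaussian or Boolean variables and a
fixed number of constraints. I know of no earlier solution of the extremal
problem above.

In this paper, the following is proved for Poisson input and independent,
identically distributed lifetimes:
\begin{itemize}
\item[(i)] an upper bound on $g$ in terms of $n$ and $M$, valid for every
lifetime distribution;
\item[(ii)] a lower bound for a fixed lifetime, which matches (i) up to a
relative error tending to zero when $n$ and $M/n$ both grow;
\item[(iii)] an asymptotic formula for the ratio of the gain in \cite{V} to the
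best one. For large $n$ and fixed $M/n>1$, the gain in \cite{V} can be improved
by a factor of order $\sqrt n$. For $M\gg n\log n$ it is asymptotically optimal.
\end{itemize}
The bounds (i) and (ii) are close enough to give, within a constant factor, the
highest output rate compatible with any prescribed gain up to $(1-\varepsilon)n$.

\section{Methods}

\subsection{Neuronal model with arbitrary lifetime of impulses}

An impulse is a pair $x=(b,l)$ of an arrival time and a lifetime. It is
\emph{stored} during $[b,b+l)$. The impulses form a Poisson process on
$[0,\infty)\times(0,\infty)$ with intensity $\lambda\,db\,F(dl)$. Here $\lambda$
is the total rate of the receptor neurons, and $F$ is any probability
distribution on $(0,\infty)$. No moment condition is imposed.

Let $X_t$ be the number of impulses stored at time $t$, ignoring resets. For an
integer threshold $n\ge2$, denoted $N_0$ in \cite{V}, put
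\[
\tau=\inf\{t:X_t\ge n\},\qquad T=\E\tau .
\]
At time $\tau$ the neuron fires and is emptied, so the output rate is
$\lambda_o=1/T$. Exponential $F$ gives the model of \cite{V}. A fixed lifetime
gives the binding neuron \cite{BN}.

\subsection{Selectivity and its cost}

As in \cite{V}, the gain is
\[
g=\frac{d\log\lambda_o}{d\log\lambda},
\]
with $F$ and $n$ held fixed. The \emph{cost} is $\lambda/\lambda_o$, the mean
number of inputs per output spike. It exceeds $n$ and tends to $n$ for long
lifetimes. For $M>n$ define
\[
G(n,M)=\sup\{g:\ F\text{ arbitrary},\ \lambda/\lambda_o\le M\}.
\]

The time unit is chosen so that $\lambda=1$. Then the cost is $T$, and the
intensity is written $dx=db\,F(dl)$. In this unit, raising the input rate amounts
to stretching all lifetimes. This cannot increase the cost, so $g\ge1$.

\subsection{Properties of the input stream}

Three standard facts about a Poisson process $\eta$ with intensity $\Lambda$ are
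used \cite[Chs.~4, 19, 20]{LP}.
\begin{itemize}
\item \emph{Mecke formula.} For $f\ge0$,
$\E\sum_{x\in\eta}f(x,\eta)=\int\E f(x,\eta+\delta_x)\,\Lambda(dx)$.
\item \emph{Perturbation formula.} If $f$ is bounded, $\Lambda_0,\Lambda_1$ are
finite, and $\E_s$ refers to the intensity $(1-s)\Lambda_0+s\Lambda_1$, then
\[
\tfrac{d}{ds}\E_sf(\eta)=\int\E_s[f(\eta+\delta_x)-f(\eta)]\,(\Lambda_1-\Lambda_0)(dx).
\]
\item \emph{Harris inequality.} Two square integrable nonincreasing functions of
$\eta$ have nonnegative covariance.
\end{itemize}

Choose $\delta>0$ with $F((\delta,\infty))>0$. Disjoint time intervals of length
$\delta$ receive $n$ impulses with lifetimes above $\delta$ independently and with
a fixed positive probability. Hence $\tau$, and the number $N_\tau$ of arrivals up
to $\tau$, have exponentially decaying tails.

Let $\mathcal F_t$ be generated by the impulses with $b\le t$, including their
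lifetimes. The impulses arriving after a stopping time $\sigma$ would by
themselves trigger the neuron at a time $\sigma+\tau'$, where $\tau'$ is a copy of
$\tau$ independent of $\mathcal F_\sigma$. Older impulses can only help, so
\begin{equation}\label{restart}
\E[(\tau-t)_+\mid\mathcal F_t]\le T\,\one\{\tau>t\}.
\end{equation}
Averaging and integrating over $t$ gives $\E\tau^2\le2T^2$. Also
$T-\E\min(\tau,l)\le T\,\Pp(\tau>l)\le T\,\E\min(\tau,l)/l$. Thus
\begin{equation}\label{moments}
\operatorname{Var}\tau\le T^2,\qquad \E\min(\tau,l)\ge\frac{lT}{l+T}.
\end{equation}

\subsection{Threshold crossing for a fixed lifetime}\label{scan}

The formulas of this subsection are known from the theory of scan statistics
\cite{Naus,Alm,Janson}. Let $\Pi$ be Poisson with mean $a$, and put
\[
p_k=\Pp(\Pi=k),\qquad R_k=\E(k-\Pi)_+ .
\]
Extend the input stream to negative times, and let $Y_t$ be the number of
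arrivals in $(t-a,t]$. Given $Y_0=i$ and $Y_a=j$, the path on $[0,a]$ makes $i$
steps down and $j$ steps up in uniformly random order. For $i,j<k$, the
reflection principle gives
\begin{equation}\label{reflect}
\Pp\bigl(Y_0=i,\ Y_a=j,\ \max\nolimits_{[0,a]}Y\ge k\bigr)=p_k\,p_{i+j-k}.
\end{equation}
Summation yields
\[
Q_k(a):=\Pp\bigl(\max\nolimits_{[0,a]}Y\ge k\bigr)=1-\Pp(\Pi<k)^2+p_kR_{k-1}.
\]

Call $t$ a \emph{$k$-onset} if $Y_t\ge k$ and $Y<k$ on $[t-a,t)$. By the Mecke
formula and (\ref{reflect}) with $j=k-1$, the rate of $k$-onsets is
\begin{equation}\label{kappa}
\kappa_k=\sum_{i<k}(p_ip_{k-1}-p_kp_{i-1})=\frac{p_{k-1}R_k}{k}=\frac{p_kR_k}{a}.
\end{equation}

Write $y=k-a$ and $I(a,y)=(a+y)\log(1+y/a)-y$. By Stirling's bounds,
\begin{equation}\label{stirling}
\frac{e^{-I(a,y)}}{e\sqrt k}\le p_k\le\frac{e^{-I(a,y)}}{\sqrt{2\pi k}} .
\end{equation}
If $y\ge\sqrt k$, then $\Pp(\Pi\ge k)\le p_kk/y\le yp_k$ and
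$R_{k-1}\le R_k\le y+\sqrt a\le2y$. Therefore
\begin{equation}\label{Qbound}
\max\{Q_k(a),\,2p_kR_k\}\le\frac{2y}{\sqrt k}\,e^{-I(a,y)}\qquad(y\ge\sqrt k).
\end{equation}

\section{Results}

\subsection{Maximal selectivity}

For $0\le y<n$ put
\[
J(y)=I(n-y,y)=\int_0^y\frac{s\,ds}{n-s}\ge\frac{y^2}{2n},
\]
\[
\Psi(y)=\frac{n\,e^{J(y)}}{\sqrt{1+y^2/n}}
=\frac{n\,e^{-y}}{(1-y/n)^n\sqrt{1+y^2/n}} .
\]
Then $(\log\Psi)'(y)=y/(n-y)-y/(n+y^2)$. So $\Psi$ increases strictly from $n$ to
$\infty$, and
\begin{equation}\label{slope}
\frac{y}{2(n-y)}\,\one\{y\ge\sqrt n\}\le(\log\Psi)'(y)\le\frac{y}{n-y}.
\end{equation}
Define $\gamma=\gamma(n,M)\in(0,n)$ by the equation $\Psi(\gamma)=M$.

\begin{theorem}\label{main}
Let $n\ge2$. Every lifetime distribution gives $g<n$. For every $M>n$,
\[
|G(n,M)-\gamma|\le\frac{65\,n}{\gamma},\qquad G(n,M)^2=\gamma^2+O(n),
\]
with an absolute implied constant. If $\gamma\ge5\sqrt n$, the fixed lifetime of
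$n-\gamma+2n/\gamma$ mean input intervals has cost at most $M$ and gain at least
$\gamma-4n/\gamma$.
\end{theorem}

\begin{corollary}\label{cor}
\begin{itemize}
\item[(a)] Fix $\varepsilon\in(0,1)$, and let $1\le g_0\le(1-\varepsilon)n$. The
infimum of the cost over neurons with threshold $n$ and gain at least $g_0$ equals
$\Psi(g_0)$ up to factors depending only on $\varepsilon$.
\item[(b)] Uniformly for $3\le r\le\exp(n^{1/3})$,
\[
G(n,rn)^2=n\,(2\log r+\log\log r+O(1)).
\]
\item[(c)] For each $r>1$ there is $c(r)>0$ such that
$c(r)\sqrt n\le G(n,rn)\le\sqrt{rn}$ for all $n\ge2$.
\end{itemize}
\end{corollary}

\begin{theorem}\label{expo}
Let $g_{\exp}(n,r)$ be the gain with exponential lifetimes whose mean is chosen to
give cost $rn$. Then $g_{\exp}(n,r)\le e^{2r+3}$. For each $r_0>1$, uniformly in
$r\ge r_0$,
\[
\frac{g_{\exp}(n,r)}{G(n,rn)}=\Bigl(1-\frac{\log n}{2r}\Bigr)_++o(1),\qquad n\to\infty .
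\]
\end{theorem}

The upper bound rests on splitting the gain between short and long lifetimes. The
short-lived impulses contribute at most their mean excess at the firing moment,
plus one. The long-lived ones are handled by a Cram\'er--Rao estimate. They also
occupy part of the threshold, and the resulting loss in the first contribution
offsets the second up to $O(n/\gamma)$.

\subsection{Effect of a single impulse}

Let $\tau^{+x}$ and $\tau^{-x}$ be the firing times with the impulse $x$ added or
removed. Put $Z=\{t<\tau:X_t=n-1\}$. Then $\tau^{+(b,l)}$ is the first point of
$Z\cap[b,b+l)$ if there is one, and is $\tau$ otherwise. Define
\[
\phi(l)=\int_0^\infty\E\bigl[\tau-\tau^{+(b,l)}\bigr]\,db,\qquad
\theta(l)=\int_0^\infty\Pp\bigl(\tau^{+(b,l)}<b+l<\tau\bigr)\,db .
\]
The first lemma adapts two familiar arguments: the Cram\'er--Rao inequality, and
the counting of pivotal variables in a Boolean formula of bounded width, cf.\
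\cite{Bop}.

\begin{lemma}\label{L1}
One has $gT=\int\phi\,dF$ and $g<n$. For bounded $v\ge0$,
\begin{equation}\label{CR}
\int v\phi\,dF\le T\Bigl(T\int v^2\,dF\Bigr)^{1/2}.
\end{equation}
In particular, $g\le\sqrt T$.
\end{lemma}

\begin{proof}
Consider the martingale $W_t=\sum_{x:\,b\le t}v(l)-t\int v\,dF$. It satisfies
$\E W_\tau=0$ and $\E W_\tau^2=T\int v^2dF$. Optional stopping and the Mecke
formula give
\[
\E[\tau W_{\min(t,\tau)}]=\E[\tau W_t]=\int_{b\le t}v(l)\,\E[\tau^{+x}-\tau]\,dx .
\]
Letting $t\to\infty$ yields $\int v\phi\,dF=-\E[\tau W_\tau]$. Now (\ref{CR})
follows from the Cauchy--Schwarz inequality and (\ref{moments}).

At input rate $\lambda$, the mean firing time is
$\E[\tau\lambda^{N_\tau}e^{(1-\lambda)\tau}]$. The exponential tails allow
differentiation at $\lambda=1$, so $gT=-\E[\tau(N_\tau-\tau)]=\int\phi\,dF$.

By the Mecke formula, this also equals $\E\sum_x(\tau^{-x}-\tau)$. Only the $n$
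impulses stored at $\tau$ contribute. For each of them $\tau^{-x}-\tau\le\tau'$,
where $\tau'$ is the copy of $\tau$ started at $\tau$. The inequality is strict if
the next arrival precedes the expiry of all stored impulses, which has positive
probability. Hence $gT<nT$.
\end{proof}

\begin{lemma}\label{L2}
There is a function $\beta\ge0$ with $\int\beta\,dF=T$ such that
\begin{equation}\label{phitheta}
\phi(l)\le(T+l)\,\theta(l)+\beta(l).
\end{equation}
For every function $0\le w\le1$,
\begin{equation}\label{excess}
\int w\theta\,dF=\E\sum_{x\text{ stored at }\tau}w(l)\ -\ \int w(l)\,\E\min(\tau,l)\,F(dl).
\end{equation}
\end{lemma}

\begin{proof}
The number $\phi(l)$ is the expected area of the set
$\{(b,t):\tau^{+(b,l)}<t<\tau\}$. Divide this set into three parts.

\emph{Part $t\ge b+l$.} For a given $b$, its length is $\tau-b-l$ on the event
$\{\tau^{+(b,l)}<b+l<\tau\}\in\mathcal F_{b+l}$, and zero otherwise. By
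(\ref{restart}), its expected area is at most $T\theta(l)$.

\emph{Part $l\le t<b+l$.} For a given $t$, it lies within $t-l<b<t$, and it is
empty unless $t<\tau$ and $Z$ meets $[t-l,t)$. The substitution $t=b+l$ in the
definition of $\theta$ shows that
\[
\theta(l)=\int_l^\infty\Pp\bigl(t<\tau,\ Z\cap[t-l,t)\ne\emptyset\bigr)\,dt .
\]
So the expected area is at most $l\theta(l)$.

\emph{Part $t<l$.} For a given $t$, it lies within $0\le b<t$, and it is empty
unless $\tau^{+(0,l)}<t<\tau$. So the expected area is at most
\[
\beta(l):=\tfrac12\,\E\bigl[\tau^2-(\tau^{+(0,l)})^2\bigr].
\]
If $l$ is drawn from $F$, then $\tau^{+(0,l)}$ is distributed as the time from the
first arrival to firing. That time has mean $T-1$ and is independent of the unit
exponential wait for the first arrival. Hence
$\int\beta\,dF=\frac12(2+2(T-1))=T$. This proves (\ref{phitheta}).

Removing an impulse delays firing exactly when it is stored at $\tau$. By the
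Mecke formula, the expected sum in (\ref{excess}) is therefore
$\E\int w(l)\one\{\tau^{+x}<\tau\}\,dx$. The pairs with $b+l<\tau$ contribute
$\int w\theta\,dF$. Every pair with $b<\tau<b+l$ has $\tau^{+x}<\tau$, because
$X=n-1$ just before $\tau$. For a given $l$, these $b\ge0$ fill an interval of
length $\min(\tau,l)$. This proves (\ref{excess}).
\end{proof}

\subsection{Excitation at a random moment}

Let $\nu$ be a measure on $(0,\infty)$ of total mass at most 1, with
$\mu=\int l\,\nu(dl)\in(0,\infty)$. Let $Y^\nu_t$ count the impulses stored at $t$
in a Poisson process with intensity $db\,\nu(dl)$, $b\in\mathbb R$. This process
is stationary and has mean $\mu$. The next lemma is a Poisson analogue of
Slepian's comparison \cite{Sl}.

\begin{lemma}\label{L3}
For each integer $k\ge1$, $\Pp(\max_{[0,\mu]}Y^\nu\ge k)\le Q_k(\mu)$.
\end{lemma}

\begin{proof}
Put $\nu_s=(1-s)\nu+s\delta_\mu$. Only the impulses stored somewhere in $[0,\mu]$
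matter, and their intensity is finite. Let
$Z'=\{t\in[0,\mu]:Y^{\nu_s}_t=k-1\}$, and let $\chi(l)$ be the length of the set
of $b\in\mathbb R$ for which $[b,b+l)$ meets $Z'$. The perturbation formula gives
\[
\frac{d}{ds}\Pp\bigl(\max_{[0,\mu]}Y^{\nu_s}\ge k\bigr)
=\E\Bigl[\one\bigl\{\max_{[0,\mu]}Y^{\nu_s}<k\bigr\}\Bigl(\chi(\mu)-\int\chi\,d\nu\Bigr)\Bigr].
\]
If $Z'$ is empty, then $\chi=0$. Otherwise $Z'$ is a finite union of intervals,
separated by gaps of lengths $h_i$, and $\chi(l)=|Z'|+l+\sum_i\min(l,h_i)$. This
expression is nonnegative and concave on $[0,\infty)$. Put the missing mass of
$\nu$ at 0. Jensen's inequality gives $\int\chi\,d\nu\le\chi(\mu)$, so the
probability is largest at $s=1$.
\end{proof}

\begin{lemma}\label{L4}
Let $\gamma=\gamma(n,M)\ge5\sqrt n$ and $\mu\le a_0:=n-\gamma$. For any random time
$\tau\ge0$ with $\E\tau\le M$, depending on $Y^\nu$ in any way,
\[
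\E Y^\nu_\tau-\mu\le y_0(\mu)+\frac{43n}{\gamma},\qquad
y_0(\mu):=\gamma-\frac{\gamma}{8n}(a_0-\mu).
\]
\end{lemma}

\begin{proof}
By Markov's inequality and Lemma \ref{L3}, for $t\ge\mu$,
\[
\Pp(Y^\nu_\tau\ge k)\le M/t+2tQ_k(\mu)/\mu .
\]
Take $t=(M\mu/Q_k(\mu))^{1/2}\ge\mu$. If $y=k-\mu\ge\gamma/2$, then
$y^2\ge\mu+y$, so (\ref{Qbound}) applies and gives
\begin{equation}\label{tail}
\Pp(Y^\nu_\tau\ge k)\le3\sqrt{2MH(\mu,y)},\qquad
H(\mu,y):=\frac{y\,e^{-I(\mu,y)}}{\mu\sqrt{\mu+y}} .
\end{equation}

The definition of $\gamma$ implies $MH(a_0,\gamma)\le n/a_0$. With $q=y/\mu$,
\begin{align*}
\partial_y\log H&=\frac1y-\frac1{2(\mu+y)}-\log(1+q),\\
\partial_\mu\log H&=q-\log(1+q)-\frac1\mu-\frac1{2(\mu+y)} .
\end{align*}
On the line $y=y_0(\mu)$, $0<\mu\le a_0$, one has $\mu+y\le n$, $y\ge\gamma/2$ and
$y^2\ge6n$. Since $q-\log(1+q)\ge q^2/(2+2q)$, on this line
\[
\partial_\mu\log H\ge q\Bigl(\frac y{2n}-\frac3{2y}\Bigr)\ge\frac{q\gamma}{8n},
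\qquad \partial_y\log H\ge-q .
\]
The slope of the line is $\gamma/(8n)$. Hence $H(\mu,y_0(\mu))$ is nondecreasing
in $\mu$, and $MH(\mu,y_0(\mu))\le n/a_0$.

Now fix $\mu$, and write $y_0=y_0(\mu)$ and $\ell=\log(n/a_0)\ge\gamma/n$. For
$y\ge y_0$,
\[
\log(1+q)\ge\log\Bigl(1+\frac{\gamma}{2a_0}\Bigr)\ge\frac\ell2,\qquad
\frac1y\le\frac2\gamma\le\frac{2\gamma}{25n}\le\frac\ell4 .
\]
Thus $\partial_y\log H\le-\ell/4$, and
\[
MH(\mu,y)\le\exp\Bigl(-\frac{\gamma}{4n}(y-y_0-4)\Bigr)\qquad(y\ge y_0+4).
\]
Sum (\ref{tail}) over $k\ge\mu+y_0+4$, and bound the other probabilities by 1:
\[
\E Y^\nu_\tau\le\mu+y_0+4+3\sqrt2\,\Bigl(1+\frac{8n}\gamma\Bigr)
\le\mu+y_0+\frac{43n}{\gamma}.\qedhere
\]
\end{proof}

\subsection{Upper bound for all lifetime distributions}\label{upper}

Take any $F$ with $T\le M$, and suppose first that $\gamma\ge5\sqrt n$. Put
\[
u(l)=\frac{T}{T+l},\quad \Theta=\int u^2\theta\,dF,\quad
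\mu=\int lu^2\,dF,\quad B=T\int(1-u)^2\,dF .
\]
Write $gT=\int u^3\phi\,dF+\int(1-u^3)\phi\,dF$. Apply (\ref{phitheta}) to the
first integral. In the second, use $1-u^3\le3(1-u)$ and (\ref{CR}). The result is
\begin{equation}\label{split}
g\le1+\Theta+3\sqrt B .
\end{equation}

There are two bounds on $\Theta$. Since $lu=T(1-u)$, one has $\mu+B=\int lu\,dF$.
By (\ref{moments}), this is at most $\int\E\min(\tau,l)\,dF$. So (\ref{excess})
with $w=1$ gives
\begin{equation}\label{Th1}
\Theta\le\int\theta\,dF\le n-\mu-B=\gamma+(a_0-\mu)-B .
\end{equation}

For the second bound, mark each impulse independently with probability $u(l)^2$.
Add independent marked impulses at negative times, with intensity
$db\,\nu(dl)$, where $\nu=u^2F$. The stored marked impulses form the process
$Y^\nu$. Keep the original definition of $\tau$. The added impulses contribute
$\int\E(l-\tau)_+\,d\nu=\mu-\int\E\min(\tau,l)\,d\nu$ to $\E Y^\nu_\tau$. So
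(\ref{excess}) with $w=u^2$ reads $\Theta=\E Y^\nu_\tau-\mu$. If $\mu\le a_0$,
Lemma \ref{L4} gives
\begin{equation}\label{Th2}
\Theta\le\gamma-\frac\gamma{8n}(a_0-\mu)+\frac{43n}\gamma .
\end{equation}

Multiply (\ref{Th1}) by $\gamma/(8n)$, add (\ref{Th2}), and divide by
$1+\gamma/(8n)\le9/8$:
\[
\Theta\le\gamma+\frac{43n}\gamma-\frac{\gamma B}{9n}.
\]
If $\mu>a_0$, this follows from (\ref{Th1}) alone. For every $B\ge0$ one has
$3\sqrt B-\gamma B/(9n)\le81n/(4\gamma)$. Since $1<n/\gamma$, (\ref{split}) now
yields
\begin{equation}\label{ub}
G(n,M)\le\gamma+65n/\gamma .
\end{equation}

If $\gamma<5\sqrt n$, then $G(n,M)\le18\sqrt n$. For $n\le25$ this follows from
$g<n$. For $n>25$ it follows from (\ref{ub}) at the larger cost $\Psi(5\sqrt n)$.
In this range $\gamma+65n/\gamma\ge18\sqrt n$, so (\ref{ub}) holds for all $M>n$.

\subsection{Selectivity for a fixed lifetime}

The estimates of $T$ in the next lemma follow the correlation method of Janson
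\cite{Janson}. They do not control the derivative of $T$, and the estimate of $g$
needs a further argument.

\begin{lemma}\label{L5}
Let all lifetimes equal $a=n-y$, where $\sqrt n\le y<n$. In the notation of
Sec.~\ref{scan},
\[
1-Q_n(a)\le\kappa_nT\le1,\qquad g\ge\bigl(1-Q_n(a)\bigr)\Bigl(y-\frac ny\Bigr).
\]
\end{lemma}

\begin{proof}
One has $X_t\le Y_t$, with equality for $t\ge a$. Also, $X$ is nondecreasing on
$[0,a]$, so $\Pp(\tau>2a)=1-Q_n(a)$. Firing at $t>2a$ requires that $t$ be an
$n$-onset and that $\tau>t-2a$. These conditions depend on disjoint parts of the
input. The Mecke formula gives $1-Q_n(a)\le\kappa_nT$.

An $(n-1)$-onset $t$ starts an \emph{episode}. It ends at the first $\sigma>t$
such that $Y<n-1$ on $[\sigma,\sigma+a]$. Call the episode \emph{failed} if $Y<n$
throughout it. Episodes are disjoint, and each one that does not fail contains an
$n$-onset. By stationarity, failed episodes have rate
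$\kappa_f\ge\kappa_{n-1}-\kappa_n$.

Let $\mathcal O$ be either the set of $n$-onsets or the set of starting points of
failed episodes, and let $\kappa$ be its rate. Then
\begin{equation}\label{count}
\E\,\#\{t\in\mathcal O:\ t>a,\ \tau>t-a\}\ge\kappa\int_a^\infty\Pp(\tau>t-a)\,dt=\kappa T .
\end{equation}
To see this, insert an arrival at $t$ by the Mecke formula, and condition on the
arrivals after $t-a$. They determine $Y$ on $[t,\infty)$ and are independent of
$\{\tau>t-a\}$. Both $\{t\in\mathcal O\}$ and $\{\tau>t-a\}$ are decreasing events
in the remaining arrivals, so the Harris inequality applies.

An $n$-onset counted in (\ref{count}) must equal $\tau$. Hence $\kappa_nT\le1$.
The failed episodes counted in (\ref{count}) are exactly those starting in
$(a,\tau)$. If $K$ is their number, then $\E K\ge\kappa_fT$. All of them end
before $\tau$.

Let such an episode start at $t$ and end at $\sigma$. An impulse added anywhere in
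$(t-a,t)$ causes firing by time $t$. These intervals are disjoint for different
episodes. By Lemma \ref{L1},
\begin{equation}\label{sumepi}
gT=\phi(a)\ge a\,\E\sum(\tau-\sigma),
\end{equation}
where the sum is over the $K$ episodes.

Let $\sigma_1<\sigma_2<\dots$ be the positive times at which $Y$ drops from $n-1$
to $n-2$. They are stopping times once the arrivals at negative times are included
in $\mathcal F_0$. Let $A_i\in\mathcal F_{\sigma_i}$ be the event that
$\sigma_i<\tau$ and the current episode started after time $a$. Let $D_i$ be the
event that $Y<n-1$ on $[\sigma_i,\sigma_i+a]$. Then $\sigma_i$ ends one of the $K$
episodes exactly on $A_i\cap D_i$.

On that event all impulses older than $\sigma_i$ expire before firing. So
$\tau-\sigma_i$ equals the copy $\tau'$ of $\tau$ started at $\sigma_i$. Given
$\mathcal F_{\sigma_i}$, both $\tau'$ and $\one_{D_i}$ are nonincreasing functions
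of the later arrivals. The Harris inequality gives
\[
\E\bigl[(\tau-\sigma_i)\one_{A_i\cap D_i}\bigr]\ge T\,\Pp(A_i\cap D_i).
\]
Sum over $i$ and use (\ref{sumepi}) and (\ref{kappa}):
\[
g\ge a\,\E K\ge aT(\kappa_{n-1}-\kappa_n)=\kappa_nT\Bigl(\frac{nR_{n-1}}{R_n}-a\Bigr).
\]
The last bracket is at least $y-n/y$, because $R_{n-1}\ge R_n-1$ and $R_n\ge y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{L1} and (\ref{ub}) give the upper bounds. Let $\gamma\ge5\sqrt n$, and
take $y=\gamma-2n/\gamma\ge0.92\gamma$ in Lemma \ref{L5}. By (\ref{kappa}),
(\ref{stirling}) and the definition of $\gamma$,
\[
T\le\frac{e\,n^{3/2}e^{J(y)}}{y},\qquad
M\ge\frac{n^{3/2}e^{J(\gamma)}}{\sqrt2\,\gamma}.
\]
Also $J(\gamma)-J(y)\ge(\gamma-y)y/n\ge1.84$. Thus
$T/M\le\sqrt2\,e^{-0.84}/0.92<1$. With $z=y/\sqrt n\ge4.6$, (\ref{Qbound}) gives
$yQ_n(a)\le2z^3e^{-z^2/2}\,n/y\le0.01\,n/y$. Therefore
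\[
g\ge y-1.01\,n/y\ge\gamma-4n/\gamma .
\]
Together with (\ref{ub}), this proves both estimates of $G$ for
$\gamma\ge5\sqrt n$. For smaller $\gamma$ they follow from $\gamma-65n/\gamma<0$
and the bound $G\le18\sqrt n$ of Sec.~\ref{upper}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) For $0\le s\le s'\le(1-\varepsilon/2)n$, (\ref{slope}) gives
\[
\log\Psi(s')-\log\Psi(s)\le(s'^2-s^2)/(\varepsilon n).
\]
Let $|G^2-\gamma^2|\le Cn$. A neuron with cost $M$ and gain at least $g_0$ has
$\gamma^2\ge g_0^2-Cn$, so $M\ge e^{-C/\varepsilon}\Psi(g_0)$. Conversely, the
choice $\gamma^2=g_0^2+2Cn$ gives $G>g_0$ at a cost of at most
$e^{2C/\varepsilon}\Psi(g_0)$, provided that $\gamma\le(1-\varepsilon/2)n$. This
holds for all but finitely many $n$. For those $n$, exponential lifetimes reach
the gain $(1-\varepsilon)n$ at a finite cost \cite{V}, and $\Psi\ge n$.

(b) With $z=\gamma/\sqrt n$, one has $\log r=J(\gamma)-\frac12\log(1+z^2)$. Since
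$J(\gamma)\ge z^2/2$, it follows that $z^2=O(\log r)$ and $\gamma=O(n^{2/3})$.
Hence $J(\gamma)=z^2/2+O(1)$; for bounded $n$ all the terms are bounded. Solving
for $z$ gives $z^2=2\log r+\log\log r+O(1)$.

(c) Lemma \ref{L1} gives the upper bound. Let $T(a)$ be the cost for the fixed
lifetime $a$. By scaling, the gain is $1-d\log T(a)/d\log a$. Put
$a_\pm=n\pm A\sqrt n$ with $A\ge1$. The time $\min(\tau,a)$ does not exceed the
$n$th arrival time, so (\ref{restart}) gives $T(a)\le n/\Pp(\Pi\ge n)$. Lemma
\ref{L5} and (\ref{Qbound}) give
\[
T(a_-)\ge(1-2Ae^{-A^2/2})\,a_-e^{A^2/2}/A .
\]
Thus, for a large $A=A(r)$ and all large $n$, one has $T(a_+)\le\sqrt r\,n$ and
$T(a_-)\ge rn$. Choose $a_1\in[a_-,a_+)$ with $T(a_1)=rn$. By the mean value
theorem, some $a\in(a_1,a_+)$ has
\[
g-1\ge\frac{\log r}{2\log(a_+/a_-)}\ge c(r)\sqrt n ,
\]
and its cost is at most $rn$. The remaining $n$ are covered by $g\ge1$.
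\end{proof}

\subsection{Selectivity for exponential lifetimes}

\begin{proof}[Proof of Theorem \ref{expo}]
Let the mean lifetime be $a$. The exact expressions \cite[Eqs.~(6), (7)]{V} can be
written as
\[
r=\sum_{j=1}^n\frac{c_j}{j},\qquad gr=\sum_{j=1}^nc_j,\qquad
c_j=\prod_{i=1}^{j-1}\frac{n-i}{a}=\frac{p_{n-j}}{p_{n-1}} .
\]
In particular, each $r>1$ corresponds to exactly one $a$.

Put $h=(1-n/a)_+$ and $D=\min(\sqrt n,1/h)\ge1$. Then
$c_j\ge1-(j-1)h-j(j-1)/(2n)$. Summing over $j\le D$ gives $r\ge\log D-5/4$. On the
other hand, $g<n$, and $g\le\sum c_j\le1/h$ if $h>0$. So $g\le D^2\le e^{2r+3}$.

For the asymptotic formula, put $y=n-a$ and $z=y/\sqrt n$. It suffices to consider
sequences with $n\to\infty$ along which $z$ is bounded above or tends to $+\infty$.

\emph{Case $z\le A$, with $A>0$ fixed.} For large $n$,
\[
c_j\le\exp\Bigl(\frac{2A(j-1)}{\sqrt n}-\frac{j(j-1)}{2n}\Bigr).
\]
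Hence $\sum c_j=O(\sqrt n)$, and $c_j\le1+O(j/\sqrt n)$ for $j\le\sqrt n$. It
follows that $r\le\frac12\log n+O(1)$, so $(1-\frac{\log n}{2r})_+\to0$. Also
$g\le\min\{e^{2r+3},O(\sqrt n)/r\}=o(\sqrt n)$, while $G\ge c(r_0)\sqrt n$. So
$g/G\to0$.

\emph{Case $z\to\infty$.} Write $r=r_1+r_2$, where $r_1$ contains the terms with
$j\le n/y$. For these terms $j\le y$ and $(j-1)y/a\le1$, so
$1\le c_j\le e^{(j-1)y/a}\le1+2(j-1)y/a$. Thus
\begin{equation}\label{r1}
r_1=\log(n/y)+O(1)=\tfrac12\log n-\log z+O(1).
\end{equation}
Next,
\[
p_{n-1}r_2=\E\Bigl[\frac{\one\{n-\Pi>n/y\}}{n-\Pi}\Bigr],\qquad p_{n-1}gr=\Pp(\Pi<n).
\]
The variable under the expectation is at most $z^2/y$. For fixed
$\delta\in(0,\frac12)$, the fourth central moment of $\Pi$ gives
$\Pp(|\Pi-a|>\delta y)\le4(\delta z)^{-4}$. Therefore $p_{n-1}r_2\sim1/y$ and
$p_{n-1}gr\to1$. With (\ref{stirling}),
\begin{equation}\label{r2}
g\sim y\,\frac{r_2}{r},\qquad nr_2\asymp\frac an\,\Psi(y),
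\end{equation}
where $\asymp$ means equality up to absolute constant factors. By (\ref{slope}),
\[
\log\frac{\Psi(y)}{\Psi((1-\delta)y)}\ge\frac y4\log\Bigl(1+\frac{\delta y}a\Bigr)
\ge\frac{\delta y}4\log\frac na .
\]
Since $\log(n/a)\ge y/n$, the quantity $(\delta y/4-1)\log(n/a)$ tends to infinity.
Hence $nr_2/\Psi((1-\delta)y)\to\infty$ for each $\delta$.

This has two consequences. First, $\gamma\ge(1-o(1))y$, and so $G\sim\gamma$ by
Theorem \ref{main}. Second, $r_2\ge e^{z^2/8}/\sqrt{1+z^2}$ eventually, and so
(\ref{r1}) and $r_2\ge0$ give
\[
\frac{r_2}{r}=\Bigl(1-\frac{\log n}{2r}\Bigr)_++o(1).
\]
It remains to show that $g/G=r_2/r+o(1)$. Along a subsequence with $r_2/r\to0$,
this follows from (\ref{r2}) and $G\ge(1-o(1))y$. Along one with $r_2/r$ bounded
away from zero, $\Psi(\gamma)=nr=O(\Psi(y))$. Then (\ref{slope}) gives
$\gamma\le y+O(n/y)$. So $G\sim y$, and (\ref{r2}) applies again.
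\end{proof}

\subsection{Numerical example}

The most selective example in \cite[Table 2]{V} has $n=500$ and
$\lambda=5000$~s$^{-1}$. Give every impulse the fixed lifetime of 90~ms, which is
the membrane relaxation time quoted there. Then $a=450$, $y=50$,
$p_n\approx1.2227\cdot10^{-3}$, and $50\le R_n\le\sqrt{y^2+a}<54.4$. Hence
$1/\kappa_n<7362$ and $Q_n(a)\le(2n/y+R_n)p_n<0.092$. The resulting bounds are
shown in Table \ref{T1}.

\begin{table}[h]
\centering
\begin{tabular}{lccl}
\hline
lifetime & $\lambda_o$, 1/s & $g$ & source\\
\hline
exponential & $0.67$ & $30.3$ & \cite{V}\\
fixed, 90 ms & $>0.679$ & $>36$ & Lemma \ref{L5}\\
arbitrary & $\ge0.67$ & $<87$ & Lemma \ref{L1}\\
\hline
\end{tabular}
\caption{\label{T1}Output rate and gain for $n=500$, $\lambda=5000$ s$^{-1}$.}
\end{table}

The constant 65 in Theorem \ref{main} has not been optimized. At the moderate cost
of this example, Lemma \ref{L1} gives the better upper bound.

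\section{Conclusions and discussion}

The ceiling $g<n$ found in \cite{V} holds for every lifetime distribution. At a
prescribed output rate the limit is $\gamma+O(n/\gamma)$, and the binding neuron
reaches it to this accuracy. For a high threshold, gains of order $\sqrt n$ cost
only a constant factor in output rate compared with a neuron without leakage. A
gain $g$ with $\sqrt n\le g\le n^{2/3}$ costs a factor of order
$(\sqrt n/g)\exp(g^2/2n)$. No mixture of time scales and no heavy tail of the
lifetime distribution avoids this cost.

Theorem \ref{expo} shows where exponential leakage loses. When the mean excitation
is near the threshold, the neuron spends about $\frac12n\log n$ inputs after each
reset in returning to that level. This part of the interspike interval contributes
little to selectivity. With a fixed lifetime, the return takes about $n$ inputs.
The difference is decisive when $M$ is comparable with $n$, and negligible when
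$M\gg n\log n$.

The results assume Poisson input, impulses of equal height, independent lifetimes
and complete reset. Receptor neurons with different rates and lifetime
distributions are covered by taking $F$ to be a mixture, provided that a change of
odor scales all their rates by one factor. The leaky integrate-and-fire neuron,
whose impulses decay continuously, is not covered. For fixed $M/n$, only the order
of $G$ has been found. It remains open whether a fixed lifetime is the exact
maximizer for every $n$ and $M$.

\end{document}
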